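# Rescored Regression Trees Are Consistent for Low-Rank Two-Way Layouts with Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A categorical covariate can enter a regression tree through scores, the mean responses of its levels, computed either once at the root or afresh in every node. The two choices are compared for a complete $c\times c$ layout with independent normal errors of variance $\sigma^2$. A tree scored at every node is shown to be consistent for all bounded tables of bounded rank, including those with no main effects, when $\sigma$ stays away from zero and $\sigma^2\le c^{1-\varepsilon}$. No estimate is consistent over this class when $\sigma^2\ge c$. Any splitting criterion based on the scores may be used, provided that nodes keep a bounded aspect ratio, each cut is chosen from $c^{o(1)}$ prescribed ranks, and growth stops at a suitable node size. With scores computed only at the root, piecewise constant and piecewise linear least squares trees are inconsistent for a table of rank one, even for fixed $\sigma$.

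*Key words and phrases:* Categorical covariate, consistency, direct clustering, log-concave density, power iteration, pure interaction, recursive partitioning, target encoding.

## 1 Introduction: the question and the main ideas

Consider a response that depends on two categorical covariates, each with a large number $c$ of levels. Suppose that every combination of levels is observed once and that

$$Y(a,b)=g(a,b)+\sigma Z(a,b),\tag{1}$$

where the $Z(a,b)$ are independent standard normal variables. We call the covariates the row and column factors. An estimate of the unknown table $g$ is judged by the loss $\|\hat g-g\|^2=c^{-2}\sum_{a,b}\{\hat g(a,b)-g(a,b)\}^2$.

Before a tree can cut such a covariate, it has to order the levels. Chaudhuri, Lo, Loh and Yang (1995, Section 2.2) replace each level by a score from a one-way fit at the root, and they leave scoring at every node to a future version of their method. Scoring at the root is now known as target encoding (Micci-Barreca 2001). Wright and König (2019) recommend it for random forests on empirical grounds, and Hernández (2026) studies its optimality for a sparse categorical feature. Scoring at every node is used in direct clustering (Hartigan 1972), CART (Breiman, Friedman, Olshen and Stone 1984) and FACT (Loh and Vanichsetakul 1988). This article asks what is gained by it.

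One might expect little gain, because scores record only main effects. Existing consistency theorems for greedy trees mostly take one of two routes. Some assume that the partition already approximates the function well, as in Chaudhuri et al. (1995). Others assume that the signal shows in the margins, through additivity (Scornet, Biau and Vert 2015, Klusowski and Tian 2024) or sufficient impurity decrease (Chi, Vossler, Fan and Lv 2022, Xu, Cai and Tan 2026). With many binary covariates, Tan, Klusowski and Balasubramanian (2024) prove that a pure interaction costs a greedy tree exponentially many observations.

We show that this obstacle disappears in model (1). Under restrictions on node shape, candidate cuts and terminal node size, a tree scored at every node consistently estimates every bounded table of bounded rank. It does so for error variances ranging from a constant up to $c^{1-\varepsilon}$, and no method can improve the exponent. A truncated singular value decomposition tolerates such noise too (see, e.g., Chatterjee 2015). What is new is that a tree does so while looking only at row and column means, with no lookahead, sample splitting or assumption of marginal signal. We know of no earlier result of this kind. Scoring at the root fails already at constant noise.

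The proof rests on three facts.

1. A split on one factor adds fresh, independent noise to the scores of the other factor.
2. Successive splits on the two factors act like a power iteration. They magnify chance imbalances until some signal stands above the noise in the scores.
3. The signal that surfaces may be a weak effect that distracts the tree from a strong one. When the rank is bounded, the tree runs out of distractions before it runs out of data.

The first fact is an instance of the Gaussian conditioning used by Bolthausen (2014) and Bayati and Montanari (2011). The closest relative of the second is the analysis by Li, Fan and Wei (2023) of randomly initialized message passing for a rank-one matrix. Their iteration uses the whole matrix at every step, whereas a tree discards part of it for good at each split. We compare two trajectories, as Jin, Ge, Netrapalli, Kakade and Jordan (2017) do near saddle points, and then apply the antichain argument of Erdős (1945). The third fact is a volume argument of the kind used for cutting-plane methods. The role of volume is played by the log-concave likelihood functional of Dümbgen, Samworth and Schuhmacher (2011).

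Section 2 describes the algorithms and Section 3 states the results. Proofs are in the Appendix.

## 2 Regression trees with scored covariates

A node is a rectangle $t=I\times J$, where $I$ is a set of rows and $J$ a set of columns. A tree *scored at every node* is grown recursively as follows.

1. Compute the scores
$$V_t(a)=|J|^{-1}\sum_{b\in J}Y(a,b)\quad(a\in I),\qquad V_t(b)=|I|^{-1}\sum_{a\in I}Y(a,b)\quad(b\in J).$$
2. Either declare $t$ terminal, or select a factor and a number $n$.
3. Send the $n$ levels of that factor with the largest scores to the upper subnode, and the others to the lower subnode.
4. In each terminal node, let $\hat g$ be the mean response.

A tree *scored at the root* uses the root's scores in every node. The sides of its nodes are therefore intervals in two fixed orderings.

**Remark 1.** By Fisher (1958), the division of a factor that most reduces the residual sum of squares has the form in step 3. Least squares trees with subset splits are thus scored at every node. For normal errors, the root scores are the counterpart of the $V$-scores of Chaudhuri et al. (1995).

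### 2.1 A factorial experiment without main effects

Let $c$ be even and let

$$g(a,b)=\chi_a\chi_b,\tag{2}$$

where the signs $\chi=\pm1$ sum to zero over the rows and over the columns. A tree with four terminal nodes represents this table exactly, but the root scores are pure noise.

The following heuristic, which is not used in the proofs, suggests why rescoring helps. A random half of the columns has an average sign $p$ of order $c^{-1/2}$. Within that half, row $a$ has score $\chi_ap$ plus noise of order $\sigma c^{-1/2}$. The upper half of the rows then has an average sign of order $Ap$, where $A=c^{1/2}/\sigma$. The next column split raises this to $A^2p$, and so on. If $A\ge c^{\varepsilon/2}$, the imbalance reaches order one after about $1/\varepsilon$ splits.

## 3 Consistency of the tree estimates

Let $c\to\infty$. The table, the variance and the splitting rule may all depend on $c$. We place three conditions on the rule.

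**Condition 1** *There is a constant $\Gamma\ge3$ such that $\Gamma^{-1}\le|I|/|J|\le\Gamma$ in every node.*

**Condition 2** *The decision in step 2 is a measurable function of the scores in the node and its ancestors, and possibly of random numbers independent of the data. The factor and the number $n$ are taken from a list that depends only on $(|I|,|J|)$ and has at most $q_c=c^{o(1)}$ entries.*

**Condition 3** *Every terminal node satisfies $\sigma^2m_c\le|I|\le\sigma^2M_c$, where $m_c/\log c\to\infty$ and $M_c=c^{o(1)}$.*

For example, fix an even number $q$ and list the cuts at the $q$-quantiles of the scores of both factors. Discard those that violate Condition 1; the median cut of the longer side always remains. Choose the cut that most reduces the residual sum of squares, and stop when $|I|<\sigma^2\log^2c$. This is CART with quantile candidates, as in Chen and Guestrin (2016), and a shape constraint similar to that of Bettinger, Portier and Saumard (2026).

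**Theorem 1** *Fix $r\ge1$, $\varepsilon>0$ and $\sigma_0>0$. In model (1), suppose that $|g|\le1$, that $g$ has rank at most $r$, and that $\sigma_0^2\le\sigma^2\le c^{1-\varepsilon}$. If a tree is scored at every node and satisfies Conditions 1 through 3, then*
$$\|\hat g-g\|^2\xrightarrow{P}0\quad\text{as }c\to\infty .$$

Since the sequence of tables is arbitrary, the convergence is uniform over the class. The class contains bounded additive tables, block tables with a bounded number of blocks, and multiplicative interaction models with a bounded number of terms. The rule need not know $r$ or $\varepsilon$.

The exponent cannot be improved. Suppose that $\sigma^2\ge c$ and $g(a,b)=\chi_a$ with independent random signs. Each sign is then observed in normal noise of variance at least one, so no estimate is consistent.

**Theorem 2** *Let $g$ be the table (2) and let $\sigma\ge\sigma_0>0$. Consider all partitions into rectangles whose sides are intervals in the orderings by root scores. In each rectangle, fit by least squares either a constant or an affine function of the two root scores. For every $\gamma>0$ there is a $\kappa>0$ such that, for large even $c$, with probability at least $1-\gamma$ all of these estimates have loss at least $\kappa$.*

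No choice of splits or pruning can therefore repair root scoring, even a choice made with knowledge of $g$. The next result shows that the rank assumption in Theorem 1 cannot be replaced by closeness to a table of low rank.

**Proposition 1** *Let $\sigma=1$ and let $c$ be a power of two. There are a rule satisfying Conditions 1 through 3 and tables with $|g|\le1$ for which the loss is at least $1/4$ with probability tending to one. The tables have rank $O(\log c)$ and are uniformly within $o(1)$ of tables of rank one.*

**Remark 2.** Theorem 1 gives no rate of convergence. It does not cover a search over all ranks, or selection by the signs of individual residuals, which uses more than the scores. Its proof relies on normal errors, a complete layout and two factors. Poisson and logistic responses remain open.

## Appendix: proofs

We first set up notation and prove four lemmas under the assumptions of Theorem 1. The letters $C$ and $\kappa$ denote positive constants, independent of $c$, whose values may change from line to line. We condition on any random numbers used by the rule. Ties among scores have probability zero.

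Choose a basis of the row space from the rows of $g$, with maximal volume. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. Hence
$$g(a,b)=x_a\cdot x_b,\qquad x_a,x_b\in[-1,1]^r .$$
Write $\operatorname{ave}_S$ and $\operatorname{var}_S$ for the average and variance over a finite set $S$, and let $\operatorname{mad}_Sf=\min_z\operatorname{ave}_S|f-z|$.

Put $\alpha=\Gamma^{-2}$. By Condition 1, a subnode keeps a fraction in $[\alpha,1-\alpha]$ of the levels of the split factor. The same is true of any run of consecutive splits on one factor. Runs therefore have length at most some $s=s(\Gamma)$, and the tree has depth $O(\log c)$.

The *random path* $t_0\supset t_1\supset\cdots$ starts at the root and enters each subnode with probability proportional to its size. Let $\mathcal F_k$ be generated by $t_0,\dots,t_k$ and their scores. Let $e_t$ denote the scores in $t$ computed from $Z$ in place of $Y$. For $t=I\times J$ define
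$$A_t=|I|^{1/2}/\sigma,\qquad \omega_t=|J|\operatorname{var}_Ie_t+|I|\operatorname{var}_Je_t .$$

**Lemma 1** *Suppose that $t_k=I\times J$ and $t_{k+1}=I\times J'$. Given $\mathcal F_k$ and $t_{k+1}$, the differences $e_{t_{k+1}}(a)-e_{t_k}(a)$, $a\in I$, centered at their average, have the law of independent $N(0,|J'|^{-1}-|J|^{-1})$ variables centered at their average. The same holds with the factors interchanged. It also holds for any other nested sequence of rectangles chosen, one factor at a time, from the preceding scores and independent random numbers.*

**Proof:** Let $D_t$ be the space of arrays supported on $t$ with zero row and column sums. We claim that, given $\mathcal F_k$, the projection of $Z$ on $D_{t_k}$ is standard normal on that space. This is true at the root, and conditioning on the choice of $t_{k+1}$ does not change it.

Now $D_{t_{k+1}}\subset D_{t_k}$. The scores in $t_{k+1}$ are functions of those in $t_k$ and of the component of $Z$ in $D_{t_k}\ominus D_{t_{k+1}}$. That component is independent of the component in $D_{t_{k+1}}$, so the claim follows by induction.

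The centered difference for row $a$ is the inner product of $Z$ with
$$(1_{\{a\}}-1_I/|I|)\otimes(1_{J'}/|J'|-1_J/|J|)\in D_{t_k}.$$
The inner products among these arrays give the stated covariance. ∎

**Lemma 2** *Set $\omega_{t_k}=0$ after the random path has ended. Then $E\omega_{t_k}\le C$ for all $k$.*

**Proof:** By symmetry it suffices to treat $v_k=|J|\operatorname{var}_Ie_{t_k}$. At a row split, $E(v_{k+1}|\mathcal F_k)\le v_k$. At a column split, Lemma 1 gives $E(v_{k+1}|\mathcal F_k)\le(1-\alpha)v_k+1$.

Let $n_i$ count the column splits in the $i$ steps after time $k$. For $i\le s+1$, the expectation of $(1-\alpha)^{-n_i}v_{k+i}$ grows by at most $(1-\alpha)^{-s-1}$ per step. Also $n_{s+1}\ge1$ unless the path has ended. Hence $Ev_{k+s+1}\le(1-\alpha)Ev_k+C$. Since $Ev_k\le k+1$ for $k\le s$, the lemma follows. ∎

For points $y_a\in\mathbb R^d$, $a\in S$, with $1\le d\le r$ and $|y_a|\le r^{1/2}$, define
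$$\Phi(S)=\inf_f\operatorname{ave}_S\{-\log f(y_a)\},\qquad \rho(S)=\min_{|v|=1}\operatorname{mad}_S(v\cdot y).$$
The infimum is over upper semicontinuous log-concave densities. We use the following bound (Kim and Samworth 2016). If such a density has mean $\mu$ and covariance $\Sigma$, then

$$f(y)\le(\det\Sigma)^{-1/2}\exp\{C-\kappa|\Sigma^{-1/2}(y-\mu)|\},\tag{3}$$

with constants depending only on $d$.

**Lemma 3** *Let $\rho(S)>0$, and divide $S$ into $S_+$ and $S_-$ with proportions $\pi_\pm\ge\alpha$. There are constants $C$, $C_0$ and $T\ge1$, depending only on $r$ and $\alpha$, with the following properties.*

*(a) $d\log\rho(S)-C\le\Phi(S)\le C$.*

*(b) The numbers $\Delta_\pm=\max\{\Phi(S_\pm)-\Phi(S),-C_0\}$ satisfy $|\Delta_\pm|\le C_0$ and $\pi_+\Delta_++\pi_-\Delta_-\le0$.*

*(c) Suppose that $S_+=\{a:v\cdot y_a+W_a\ge\tau\}$, where $\operatorname{ave}_S|W|\le w$ and $\operatorname{mad}_S(v\cdot y)\ge Tw>0$. Then $\pi_+\Delta_++\pi_-\Delta_-\le-\alpha/2$.*

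**Proof:** Given $f$, let $M=\operatorname{ave}_S|\Sigma^{-1/2}(y_a-\mu)|$. From (3) and the Cauchy–Schwarz inequality,

$$\operatorname{ave}_S(-\log f)\ge\tfrac12\log\det\Sigma+\kappa M-C,\qquad \operatorname{mad}_S(v\cdot y)\le M|\Sigma^{1/2}v|\ \text{ for all }v.\tag{4}$$

The second inequality gives $\frac12\log\det\Sigma\ge d\log\{\rho(S)/M\}$. Since $\kappa M-d\log M$ is bounded below, the lower bound in (a) follows. The upper bound comes from a uniform density.

Now take $f$ within $\alpha/8$ of the infimum. The density proportional to $\exp\{-|\Sigma^{-1/2}(y-\mu)|/M\}$ shows that
$$\Phi(S)\le\tfrac12\log\det\Sigma+d\log M+C.$$
Comparison with (4) forces $M\le C$. Then (3) gives $-\log f\ge\Phi(S)-C$ everywhere. The average of $-\log f$ over either $S_\pm$ is therefore at most $\Phi(S)+C_1$, for a constant $C_1$.

Thus $\Phi(S_\pm)-\Phi(S)\le C_1$. Put $C_0=(C_1+1)/\alpha$. If either $\Delta_\pm$ equals $-C_0$, then $\pi_+\Delta_++\pi_-\Delta_-\le-1$, and both (b) and (c) hold. We may therefore ignore the truncation. Part (b) now follows from $\pi_+\Phi(S_+)+\pi_-\Phi(S_-)\le\Phi(S)$.

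For (c), let $\lambda=8w/\alpha$ and define
$$\varphi_+(y)=e^{-(\tau-v\cdot y)_+/\lambda},\qquad\varphi_-(y)=e^{-(v\cdot y-\tau)_+/\lambda},\qquad z_\pm=\int f\varphi_\pm .$$
The densities $f\varphi_\pm/z_\pm$ are log-concave, and $-\log\varphi_\pm(y_a)\le|W_a|/\lambda$ for $a\in S_\pm$. Hence
$$\sum\pi_\pm\Phi(S_\pm)\le\Phi(S)+\alpha/4+\sum\pi_\pm\log z_\pm .$$
By Jensen's inequality, the last sum is at most
$$\sum\pi_\pm\log\pi_\pm+\log(z_++z_-)\le-\alpha+\log(z_++z_-).$$
Under $f$, the density of $v\cdot y$ is log-concave. By (3) in dimension one and (4), it is bounded by $C/|\Sigma^{1/2}v|\le C/(Tw)$. Therefore
$$z_++z_-=1+\int f(y)e^{-|v\cdot y-\tau|/\lambda}dy\le1+16C/(\alpha T).$$
This is at most $1+\alpha/4$ for large $T$, which proves (c). ∎

Fix $\eta>0$ and call a node *flat* if $\operatorname{var}_tg<\eta$. Suppose that $t$ is split on the factor with level set $S$, and let $S'$ be its other side. Call the split *informative* if

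$$\sigma^{-1}|S'|^{1/2}\operatorname{mad}_S\big(x_a\cdot\operatorname{ave}_{S'}x\big)\ge(T+1)(1+\omega_t^{1/2}).\tag{5}$$

This property depends on the node and the factor, but not on the cut.

**Lemma 4** *Fix $\beta>0$ and $\Omega<\infty$, and put $L=3+\lceil1/\beta\rceil$ and $H=sL+1$. For large $c$, whenever $A_{t_k}\ge c^\beta$ and $\omega_{t_k}\le\Omega$,*
$$P(\text{one of }t_k,\dots,t_{k+H-1}\text{ is flat or has an informative split}\mid\mathcal F_k)\ge\alpha^H/2 .$$

**Proof:** We work conditionally on $\mathcal F_k$.

*Step 1: fixing the sizes.* Follow the path from $t_k$ that always enters the upper subnode. By Condition 3 it continues for more than $H$ steps when $c$ is large. The random path follows it for $H$ steps with probability at least $\alpha^H$.

A split leaves the scores of its own factor unchanged. Each run along the upper path thus amounts to one split that keeps the levels with the largest scores. Let $S_{-1}$ and $S_0$ be the sides of $t_k$, with $S_{-1}$ split first. Run $j$ starts at the node with sides $S_{j-2}$ and $S_{j-1}$, and replaces $S_{j-2}$ by the set $S_j$ of its top $N_j$ levels. The fraction kept lies in $[\alpha,1-\alpha]$.

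By Condition 2, there are at most $q_c^H=c^{o(1)}$ possible sequences $(N_1,\dots,N_L)$. Fix one, and define the sets $S_j$ with these sizes, whatever the rule does. Say that *failure* occurs if the node with sides $S_0,S_1$ is not flat and (5) is false at the start of each of the runs $2,\dots,L$. By the union bound, it suffices to prove that

$$P(\text{failure})\le c^{-\beta/4}\tag{6}$$

for large $c$, uniformly in the table, the variance, the conditioning and the sizes. Suppose not, and take a sequence of counterexamples with $c\to\infty$. We pass to subsequences without changing notation.

Put $N=|S_0|$ and $A=N^{1/2}/\sigma$. Then $A\ge\kappa c^\beta$ and $\kappa c^{2\beta}\le N\le c$, and every $N_j$ is of order $N$. The set $S_1$ is determined by $\mathcal F_k$. Let $B_j=S_0$ for even $j$ and $B_j=S_1$ for odd $j$, and let $p_j=\operatorname{ave}_{S_j}x$.

Let $W_0$ on $S_0$ and $W_1$ on $S_1$ be the centered noise scores of $t_k$, multiplied by $N^{1/2}$. These are fixed numbers with bounded mean squares. By Lemma 1, we may generate the later noise scores on the same scale, up to irrelevant common shifts, as
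$$W_j(a)=W_{j-2}(a)+\xi_j(a),\qquad a\in B_j,\quad 2\le j\le L.$$
All the $\xi_j(a)$ are independent and normal, with mean zero and variances in $[\kappa,C]$.

Let $\tau_j$ be the smallest value of $Ax_a\cdot p_{j-1}+W_j(a)$ on $S_j$, and put

$$h_j(a)=\tau_j-Ax_a\cdot p_{j-1}.\tag{7}$$

Then $S_j$ consists of the $a\in B_j$ for which

$$W_l(a)\ge h_l(a)\quad\text{for all }l\equiv j\ (\mathrm{mod}\ 2),\quad 2\le l\le j.\tag{8}$$

*Step 2: deterministic trajectories.* For any nonrandom sequence $(\tau_j,p_j)_{2\le j\le L}$, with $p_1$ as above, define $h_j$ by (7). Let $G_j(a)$ be the probability of (8), and let $G_0=G_1=1$.

Event (8) says that the point $(x_a,(W_l(a))_l)$ lies in a polyhedron with a bounded number of faces. This remains true if we add a half-space constraint on $x_a$. Such polyhedra cut only polynomially many subsets from $O(N)$ points (Vapnik and Chervonenkis 1971), and the points are independent.

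Consider the sum over $a$ of the indicator of such an event, weighted by any coordinate of $(1,x_a)$. By symmetrization and Hoeffding's inequality, the largest deviation of these sums from their means has expectation $O\{(N\log N)^{1/2}\}$. Put $\delta=N^{-1/2}\log N$. By the bounded differences inequality and a chi-square tail bound, the following holds with probability at least $1-1/N$: all these deviations are at most $N\delta$, and $\operatorname{ave}_{B_j}W_j^2\le C$ for every $j$.

Suppose that this event and failure both occur. Then $\omega\le C$ at the start of each run, so $\operatorname{mad}_{S_{j-2}}(Ax\cdot p_{j-1})\le C$. Since $\tau_j$ is a quantile of order between $\alpha$ and $1-\alpha$, it follows that $\operatorname{ave}_{S_{j-2}}|h_j|\le C$. Using Markov's inequality for the second line below, the realized sequence satisfies

$$\Big|N_j^{-1}\sum_{a\in B_j}(1,x_a)G_j(a)-(1,p_j)\Big|\le K\delta,\tag{9}$$

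$$N^{-1}\sum_{a\in B_j}G_{j-2}(a)\,1\{|h_j(a)|>M\}\le K(M^{-1}+\delta)\quad\text{for all }M>0,\tag{10}$$

for $2\le j\le L$ and a fixed constant $K$. Call any sequence with $|p_j|\le r^{1/2}$ that satisfies (9) and (10) a *trajectory*. The set of trajectories is nonrandom. It is nonempty, because failure has probability greater than $1/N$.

Along any sequence of trajectories, the empirical distributions of $h_j$ on $B_j$ are tight. We prove this by induction on $j$. For all but an arbitrarily small fraction of the levels, the starting value ($W_0$ or $W_1$) and the earlier $h_l$ are bounded. For these levels $G_{j-2}$ is bounded below, and (10) gives the assertion.

*Step 3: an interaction is present.* Fix a reference trajectory for each $c$, and mark its quantities with a superscript $0$. We may assume that $p_1\to\bar p_1$ and $p_2^0\to\bar p_2$. We may also assume that the empirical laws of $x$ on $S_0$ and $S_1$ converge to $\mu_0$ and $\mu_1$. Let $U_i$ be the span of the differences of support points of $\mu_i$. We claim that $U_0$ and $U_1$ are not orthogonal.

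The point $\bar p_1$ is the mean of $\mu_1$. By (9), $\bar p_2$ lies in the affine hull of the support of $\mu_0$. For support points $x$ of $\mu_0$ and $y$ of $\mu_1$, write
$$x\cdot y=(x-\bar p_2)\cdot(y-\bar p_1)+x\cdot\bar p_1+\bar p_2\cdot y-\bar p_2\cdot\bar p_1 .$$
Since $h_2^0$ and $h_3^0$ are tight and $A\to\infty$, the second and third terms are constant. If $U_0\perp U_1$, the first term vanishes. The variance of $g$ on the node with sides $S_0,S_1$ would then tend to zero. That node is not flat, so the claim holds.

Put $m_a=W_0(a)-h_2^0(a)$ for $a\in S_0$. By tightness, we may assume that the empirical law of $(x_a,m_a)$ converges. By the claim, the limit has support points $(x^*,m^*)$ and $(x^{**},m^{**})$ such that
$$z_2=(x^*-x^{**})/|x^*-x^{**}|$$
lies in $U_0$ and is not orthogonal to $U_1$.

*Step 4: trajectories repel each other.* We show that two sequences of trajectories, with differences $d_j=p_j-p_j'$, cannot satisfy

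$$d_2/|d_2|\to z_2,\qquad A|d_2|/\delta\to\infty\tag{11}$$

along any subsequence. Suppose that they do. Put
$$u_j(a)=h_j'(a)-h_j(a)=Ax_a\cdot d_{j-1}-(\tau_j-\tau_j'),\qquad R_j=\delta+\sum_{2\le l<j}\max_a|u_l(a)| .$$
Each $W_l(a)$ with $l\ge2$ has a bounded density, so $G_j(a)$ is Lipschitz in the $h_l(a)$. Changing $h_j$ first and the earlier $h_l$ afterwards gives
$$G_j(a)-G_j'(a)=w_j(a)u_j(a)+O(R_j).$$
Here $w_j(a)$ is the average of $-\partial G_j(a)/\partial h_j(a)$ over the segment from $h_j(a)$ to $h_j'(a)$. We have $0\le w_j\le C$.

Suppose that the starting value of level $a$, the $h_l(a)$ in (8) and $h_j'(a)$ all lie in $[-M,M]$. Then $w_j(a)\ge\kappa(M)>0$, as is seen by confining the earlier random $W_l(a)$ to $[M,M+1]$. By tightness, $w_j$ is thus bounded below on all but an arbitrarily small fraction of $B_j$.

Subtracting the two versions of (9) yields
$$N_j^{-1}\sum w_ju_j=O(R_j),\qquad N_j^{-1}\sum x_aw_ju_j=d_j+O(R_j).$$
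Let $\bar x_j$ be the $w_j$-weighted mean of $x$ on $B_j$. The first relation gives $u_j(a)=A(x_a-\bar x_j)\cdot d_{j-1}+O(R_j)$. Consequently,

$$d_j=A\Lambda_jd_{j-1}+O(R_j),\qquad R_{j+1}=O(A|d_{j-1}|+R_j),\tag{12}$$

where
$$\Lambda_j=N_j^{-1}\sum_{a\in B_j}w_j(a)(x_a-\bar x_j)(x_a-\bar x_j)^T.$$

We may assume that $\Lambda_j\to\bar\Lambda_j$. Extend the notation $U_j$ by parity. The upper bound on $w_j$ gives $v^T\bar\Lambda_jv=0$ when $v\perp U_j$. The lower bound gives $v^T\bar\Lambda_jv>0$ for all other $v$. Hence $\bar\Lambda_j$ is positive semidefinite with range $U_j$.

Define $z_j=\bar\Lambda_jz_{j-1}$ for $j\ge3$. Suppose that $z_{j-1}\in U_{j-1}$ is not orthogonal to $U_j$. Then $z_j\cdot z_{j-1}>0$, so $z_j\in U_j$ is not orthogonal to $U_{j-1}=U_{j+1}$. By induction, $z_L\ne0$.

Since $d_1=0$, (11) and (12) give $R_3=O(\delta)=o(A|d_2|)$. Induction in (12) now shows that, for $3\le j\le L$,
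$$R_j=o(A^{j-2}|d_2|),\qquad d_j=A^{j-2}|d_2|\{z_j+o(1)\}.$$
For large $c$, therefore, $|d_L|\ge A^{L-3}\delta\ge\kappa c^{1/2}$. This contradicts $|d_L|\le2r^{1/2}$.

*Step 5: the first random split rarely starts a trajectory.* The difference $h_2-h_2^0$ is the constant $\tau_2-\tau_2^0$. By tightness, there is an $M$ such that, for large $c$, every trajectory has $|\tau_2-\tau_2^0|<M$.

Take balls around $(x^*,m^*)$ and $(x^{**},m^{**})$. Let their radii tend to zero so slowly that each contains at least $n=\lceil N/\log N\rceil$ of the points $(x_a,m_a)$. Form $n$ disjoint pairs $(a,a')$, with $a$ from the first ball and $a'$ from the second.

Measured from $\tau_2^0$, the value by which level $a$ is ranked in run 2 is $m_a+\xi_2(a)$. The two values in a pair have a joint density that is bounded below on the square $[M,M+1]\times[-M-1,-M]$ and on its reflection in the diagonal. Their law is therefore a mixture that gives a fixed positive weight to the following mechanism. Draw one uniform value from each of the two intervals, and assign them to $a$ and $a'$ by a fair coin. Except with probability $e^{-\kappa n}$, the number $n'$ of pairs generated by this mechanism is at least $\kappa n$.

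Condition on all the variables of run 2 except these $n'$ coins. The set of values is then fixed, and so is $\tau_2$. If $|\tau_2-\tau_2^0|\ge M$, no trajectory results. Otherwise, let $Q$ be the uniformly random set of coin pairs in which $a$ receives the high value. Then
$$p_2=\text{constant}+N_2^{-1}\sum_{(a,a')\in Q}(x_a-x_{a'}).$$

Let $\mathcal Q$ be the family of sets $Q$ for which $(\tau_2,p_2)$ begins some trajectory, and put $\ell=\lceil(N/A)^{1/2}\rceil$. Two nested members of $\mathcal Q$ that differ by at least $\ell$ pairs would give
$$d_2/|d_2|=z_2+o(1),\qquad A|d_2|/\delta\ge\kappa A^{1/2}/\log N\to\infty .$$
By Step 4, this is impossible for large $c$, whatever the conditioning.

So $\mathcal Q$ contains no chain of $\ell+1$ sets, and is a union of at most $\ell$ antichains. By Sperner's theorem, an antichain has at most $\binom{n'}{\lfloor n'/2\rfloor}\le2^{n'}/\sqrt{n'}$ members. Altogether,
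$$P(\text{failure})\le N^{-1}+e^{-\kappa n}+\ell(\kappa n)^{-1/2}=O(c^{-\beta/2}\log c).$$
This contradicts the choice of the counterexamples and proves (6). ∎

**Proof of Theorem 1:** Call a node $t=I\times J$ *$(j,\beta)$-thin* if $A_t\ge c^\beta$ and the following holds. There are subspaces $E,E'$ of $\mathbb R^r$ with $\dim E+\dim E'=j$, and points $z\in E$ and $z'\in E'$, such that
$$\theta_t=\operatorname{ave}_I|P_Ex_a-z|+\operatorname{ave}_J|P_{E'}x_b-z'|\le c^{-\beta}.$$
Here $P_E$ denotes orthogonal projection.

Fix $\gamma>0$. We prove the following statement by induction on $j=0,\dots,2r$. There is a $\beta_j>0$ such that the random path meets a flat node or a $(j,\beta_j)$-thin node with probability at least $1-j\gamma-o(1)$.

The root is $(0,\varepsilon/2)$-thin. For the inductive step, let $j<2r$ and $\beta=\beta_j$, and work on the event that the path meets a $(j,\beta)$-thin node. Fix $E,E',z,z'$ at the first such node. Call the later nodes with $c^{\beta/4}\le A_t\le c^{\beta/2}$ the *window*. By Condition 3, the path crosses the whole window.

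First, $\theta_{t_k}$ is a nonnegative martingale from the thin node onwards. By the maximal inequality, with probability $1-o(1)$,

$$\theta_t\le c^{-3\beta/4}\quad\text{throughout the window.}\tag{13}$$

Second, the window contains a flat node or many informative splits. Let $H$ be given by Lemma 4 with $\beta/3$ in place of $\beta$. Each split lowers $\log A_t$ by a bounded amount. Hence at least $2\kappa_0\log c$ multiples $k$ of $H$ satisfy $c^{\beta/3}\le A_{t_k}\le c^{\beta/2}$, for some $\kappa_0>0$.

By Lemma 2, the expected number of nodes on the path with $\omega_t>\Omega$ is at most $C\Omega^{-1}\log c$. Choose $\Omega$ so that this number exceeds $\kappa_0\log c$ with probability at most $\gamma$. The constants $H$ and $\alpha^H/2$ in Lemma 4 do not depend on $\Omega$.

Lemma 4 applies to each of the above multiples with $\omega_{t_k}\le\Omega$. The corresponding blocks of $H$ nodes are disjoint and lie in the window. The number of blocks in which the event of Lemma 4 occurs differs from the sum of their conditional probabilities by a martingale with variance $O(\log c)$. So there is a $\kappa_1>0$ such that, except with probability $\gamma+o(1)$,

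$$\text{the window contains a flat node or at least }\kappa_1\log c\text{ informative splits.}\tag{14}$$

Third, informative splits lower a potential. Let $y$ be the projection of $x$ on $E^\perp$ for rows and on $E'^\perp$ for columns. Put
$$\Psi_t=\Phi(I)+\Phi(J),\qquad\rho_t=\min\{\rho(I),\rho(J)\},$$
omitting a side whose subspace has dimension zero.

Consider a node in the window with $\theta_t\le c^{-3\beta/4}$ and $\rho_t>0$. On the scale used in (5), the scores of the split factor are a common constant plus three terms:

- a term of the form $v\cdot y_a$;
- the contribution of $E$ or $E'$, with average absolute value at most $CA_t\theta_t\le1$;
- centered noise, with average absolute value at most $\omega_t^{1/2}$.

If the split is informative, then $\operatorname{mad}(v\cdot y)\ge Tw$ with $w=1+\omega_t^{1/2}$. In particular, the split side is not an omitted one, and Lemma 3(c) applies.

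The increment of $\Psi$ at any such node is thus at most a bounded variable $\Delta$. The conditional mean of $\Delta$ is nonpositive, and it is at most $-\alpha/2$ when the split is informative. Over any initial stretch of the window made up of such nodes, the sum of the $\Delta$'s differs from the sum of their conditional means by $o_P(\log c)$, by Kolmogorov's inequality.

Choose $\beta'\in(0,\beta/4)$ with $4r\beta'<\alpha\kappa_1/4$. Suppose that (13) and (14) hold, that no node in the window is flat, and that $\rho_t>c^{-2\beta'}$ throughout the window. Then $\Psi$ falls across the window by at least $(\alpha\kappa_1/2)\log c-o_P(\log c)$. By Lemma 3(a), it falls by at most $4r\beta'\log c+C$. This combination of events therefore has probability $o(1)$.

Apart from probability $\gamma+o(1)$, then, (13) holds and some node in the window is flat or has $\rho_t\le c^{-2\beta'}$. In the second case, adjoin the minimizing direction to $E$ or $E'$, and extend $z$ or $z'$ by the median in that direction. The new value of $\theta_t$ is at most $c^{-3\beta/4}+c^{-2\beta'}\le c^{-\beta'}$. The node is $(j+1,\beta')$-thin, which completes the induction.

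In a $(2r,\beta)$-thin node, $\operatorname{ave}_t|g-z\cdot z'|\le Cc^{-\beta}$, so the node is flat for large $c$. The path thus meets a flat node with probability at least $1-2r\gamma-o(1)$. Moreover, $\operatorname{var}_{t_k}g$ is a supermartingale bounded by one. Its expected value at the terminal node is therefore at most $\eta+2r\gamma+o(1)$. Since $\eta$ and $\gamma$ are arbitrary, this expected value tends to zero.

Finally, summing over the terminal nodes,
$$\|\hat g-g\|^2=\sum_t\frac{|t|}{c^2}\big\{\operatorname{var}_tg+\sigma^2(\operatorname{ave}_tZ)^2\big\}.$$
We have shown that the first part has expectation tending to zero. There are at most $c^{|I|+|J|}$ rectangles with given side lengths. By the union bound, with probability tending to one, every rectangle satisfies
$$(\operatorname{ave}_{I\times J}Z)^2\le6(|I|^{-1}+|J|^{-1})\log c.$$
By Conditions 1 and 3, the second part is then at most $6(1+\Gamma)m_c^{-1}\log c$, which tends to zero. ∎

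**Proof of Theorem 2:** The root scores do not involve the signs, and they are exchangeable within each factor. Given the ordered scores of a factor, its signs in that order form a uniformly random balanced sequence. Any pattern on $\ell$ given positions has probability at most
$$\binom{c-\ell}{\lfloor(c-\ell)/2\rfloor}\Big/\binom{c}{c/2}\le C2^{-\ell}\{c/(c-\ell+1)\}^{1/2}\le C\ell^{1/2}2^{-\ell}.$$

For an interval $I$, let $P_I$ be the projection on the span of the constant vector and the scores on $I$. Call $I$ *bad* if $|I|\ge\ell_0$ and $|P_I\chi|^2>|I|/2$. The projection has rank at most two. By the display above and Hoeffding's inequality, an interval of length $\ell$ is bad with probability at most $C\ell^{1/2}e^{-\ell/8}$. The expected fraction of cells whose row or column lies in a bad interval is thus at most $C\sum_{\ell\ge\ell_0}\ell^{3/2}e^{-\ell/8}$. Choose $\ell_0$ to make this at most $\gamma/4$.

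Suppose that $I\times J$ has a side of length at least $\ell_0$ that is not bad. The fitted function lies in the range of $P_I\otimes P_J$. Its total squared error on the rectangle is therefore at least
$$|I||J|-|P_I\chi|^2|P_J\chi|^2\ge|I||J|/2 .$$

Now condition on all the root scores. A given cell lies in at most $\ell_0^4$ rectangles with both sides shorter than $\ell_0$, and each of these allows two fits. Each fitted value at the cell has the form $\langle h,Y\rangle$, where $h$ is supported on the rectangle and sums to one. Thus $|h|^2\ge\ell_0^{-2}$.

The projection of $h$ on the arrays with zero row and column sums has squared norm at least $(1-2\ell_0/c)|h|^2$. For large $c$, the fitted value is therefore conditionally normal with variance at least $\sigma_0^2/(2\ell_0^2)$. Choose $\zeta>0$ so small that, with probability at least $1-\gamma/4$, all these fitted values miss $g$ at that cell by at least $\zeta$.

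The two kinds of exceptional cell together have expected fraction at most $\gamma/2$. By Markov's inequality, with probability at least $1-\gamma$ they make up at most half of the table. Every estimate of the stated form then has loss at least $\frac12\min(\frac12,\zeta^2)$. ∎

**Proof of Proposition 1:** Let $c=2^m$, and label the rows and the columns by sign vectors $a,b\in\{-1,1\}^m$. Use median cuts on rows and columns alternately, starting with rows. Stop after $2n$ splits, where $\log^2c\le2^{m-n}<2\log^2c$. Conditions 1 through 3 hold.

Write $z_1,z_2,z_3,z_4,\dots$ for $a_1,b_1,a_2,b_2,\dots$, and set
$$g(a,b)=\tfrac12a_mb_m+\sum_{k=1}^{2n}\delta_kz_1\cdots z_k,\qquad\delta_k=4\big(2^{\lfloor k/2\rfloor}c^{-1}\log c\big)^{1/2}.$$
Each term has rank one, and $\sum\delta_k=O\{(\log c)^{-1/2}\}$.

Consider a rectangle defined by fixing $z_1,\dots,z_{k-1}$. The term $a_mb_m$ and the terms with index above $k$ average to zero over the factor that is not being split. The scores of the split factor therefore equal a constant, plus $\delta_kz_1\cdots z_k$, plus noise with standard deviation $\delta_k/(4\sqrt{\log c})$.

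There are at most $c^3$ such noise terms in all. With probability tending to one, each is smaller in absolute value than its $\delta_k$. On that event, the $k$th split on every path is exactly the split on $z_k$. In each terminal node, $g$ then equals a constant plus $a_mb_m/2$, which has variance $1/4$. ∎
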